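# On the Volume of Regions of Attraction and the Cost of Multistart in Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a method based on randomly started local searches is governed by the volumes of the regions of attraction. We prove that, for a function of $n$ variables with $M$-Lipschitz Hessian, a local minimum point with positive definite Hessian $H$ attracts the gradient method (with constant stepsize at most $1/\|H\|$) from a set of volume at least $\det H/(n!\,(15M)^n)$. A finer form of this bound determines the $n$-th root of the least possible volume within a universal factor, for every $n$ and $H$.

We then add to the objective a Gaussian linear term of size $\sigma\le 1$. The expected number of gradient runs needed to find all the local minimum points in a ball is $O(\sigma^{-n})$. This order is optimal for the method, and the expectation can be infinite if the Hessian is only Hölder continuous. Finally, we consider nonlinear programs with $C^4$ data, inequality constraints, $q$ equality constraints, a compact feasible set and linearly independent active gradients. A multistart algorithm based on a differentiable exact penalty function approximates all the local minimum points of the perturbed program within $\eta$ in an expected number $O(\sigma^{-(n-q)}\log(1/\eta))$ of regularized Newton iterations. It does not need the threshold value of the penalty parameter. The implied constants depend on the dimension and on the data.

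**Key words.** Constrained global optimization, region of attraction, multistart, exact penalty function, smoothed analysis, stopping rule.

## 1. Introduction

We are concerned with the global solution of the nonlinear program

$$\text{minimize}\ \ f(x)-v'x\qquad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{P$_v$}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$. The vector $v\in\mathbb R^n$ is a parameter, which will later be random. The feasible set is denoted by $\mathcal F$.

Lucidi [1] showed how differentiable exact penalty functions carry the two-phase methods of unconstrained global optimization [2, 3] over to such problems. Under boundedness and linear independence assumptions, he proved that a minimum point satisfying strict complementarity and second order sufficiency attracts a suitable local algorithm from some open set. He deduced that a simulated annealing method converges in probability, and he closed by raising the question of stopping criteria. Both the cost of such a method and the moment at which it can be stopped depend on a quantity that this analysis leaves undetermined, namely the *volume* of the attracting set.

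Little seems to be known about this volume, even without constraints. Stopping rules for multistart treat it as an unknown, to be given a prior distribution or inferred from the runs [4, 5], and recent guarantees contain it as a parameter [6, Theorem E.13]. The capture theorem [7, Proposition 1.12] is qualitative. The general quantitative estimates known to us provide a ball whose radius is proportional to the least eigenvalue $\lambda_{\min}$ of the Hessian $H$. For the gradient method the radius is $2\lambda_{\min}/M$, where $M$ is the Lipschitz constant of the Hessian [8, Theorem 1.2.4]; see [9] for a regularized Newton method. In the resulting volume a single small eigenvalue is paid for $n$ times. (The volumes proportional to $(\det H)^{-1/2}$ that appear in machine learning, as in [10], are those of sublevel sets and are a different quantity.)

Our main result, Theorem 1, shows that each eigenvalue has to be paid for only once. For the gradient method with constant stepsize at most $1/\|H\|$,

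$$\operatorname{vol}(\text{region of attraction})\ \ge\ \frac{\det H}{n!\,(15M)^n}.$$

More precisely, there is an explicit convex body $K$ such that the least possible volume lies between $30^{-n}\operatorname{vol}K$ and $4^n\operatorname{vol}K$. The region need not contain any fixed multiple of $K$, so the proof measures it without locating it. Theorem 2 gives a similar lower bound for a regularized Newton method on $C^3$ functions. It allows singular Hessians, and the convergence rate in it does not depend on $H$.

The determinant is exactly the Jacobian that governs the distribution of the minimum points when $v$ is random, and the two factors cancel. This leads to a smoothed analysis of multistart in the sense of Spielman and Teng [11] (see [12] for smoothed complexity bounds under random quadratic perturbations). Theorem 3 bounds the expected number of gradient runs in the unconstrained case. Proposition 3 shows that neither the order of this bound nor the Lipschitz assumption on the Hessian can be improved in the Hölder scale.

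Theorem 4 transfers the analysis to $(\mathrm P_v)$, for $C^4$ data and a compact feasible set with linearly independent active gradients. Second order conditions are known to hold generically [13], but such a statement only makes the number of runs almost surely finite. We bound its expectation, uniformly over all objectives with bounded derivatives, and obtain a stopping rule.

Section 2 describes the penalty function and Section 3 proves the volume estimates. Sections 4 and 5 apply them to unconstrained and constrained problems. The Appendix recalls the area formula.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, a prime denotes transposition, and $B(x,r)$ is a closed ball. The bound $\|D^3F(x)\|\le M$ means that the derivative $D^3F(x)[z]$ of $\nabla^2F$ along $z$ has norm at most $M\|z\|$.

## 2. The Exact Penalty Function

Let $I_0(x):=\{i: g_i(x)=0\}$. In this section and in Section 5 we make the following assumptions.

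ASSUMPTION A1. *The functions $f,g,h$ are four times continuously differentiable. The set $\mathcal F$ is nonempty and is contained in a given bounded open set $\mathcal A$.*

ASSUMPTION A2. *At every $x\in\mathcal F$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.*

In these two sections a *constant* may depend on $n,g,h,\mathcal A$ and on a bound for the first four derivatives of $f$ on $\mathcal A$, but on nothing else. We write $\langle v\rangle:=1+\|v\|$.

Let $\mathcal J$ be the family of the sets $J\subseteq\{1,\dots,m\}$ with $|J|+q\le n$. For $J\in\mathcal J$ put $c_J:=((g_i)_{i\in J},h)$. Let $U_J$ be the open set of the points of $\mathcal A$ at which the matrix of gradients $\nabla c_J$ has full column rank. On $U_J$ we consider Fletcher's multiplier function and exact penalty function [14]:

$$u_J(x):=-\big(\nabla c_J(x)'\nabla c_J(x)\big)^{-1}\nabla c_J(x)'\big(\nabla f(x)-v\big),$$

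$$Z_J(x;\varepsilon):=f(x)-v'x+u_J(x)'c_J(x)+\frac1\varepsilon\|c_J(x)\|^2 .$$

The function $Z_J$ is of class $C^3$ on $U_J$. If $c_J$ has no components, the last two terms are absent.

Let $W_J(x,u)$ be the Hessian in $x$ of $f(x)+u'c_J(x)$. The *reduced Hessian* $H_J(x,u)$ is the restriction of this quadratic form to the null space of $\nabla c_J(x)'$, written in an orthonormal basis. Its order is $d=n-q-|J|$, and its determinant is taken to be $1$ if $d=0$.

Let $x^*$ be a local minimum point of $(\mathrm P_v)$ and let $J=I_0(x^*)$. By Assumption A2 there is a unique $u^*$ such that

$$\nabla f(x^*)+\nabla c_J(x^*)u^*=v. \tag{1}$$

We call $H_J(x^*,u^*)$ the reduced Hessian at $x^*$. It is positive semidefinite by the second order necessary conditions.

The Hessian formula in the next proof is classical. What matters to us is that the constants do not depend on the least eigenvalue of the reduced Hessian or on the least multiplier.

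PROPOSITION 1. *There are constants $\varepsilon_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $v\in\mathbb R^n$, let $x^*$ be a local minimum point of $(\mathrm P_v)$, let $J=I_0(x^*)$, and let*

$$\frac{\varepsilon_0}{2\langle v\rangle}\le\varepsilon\le\frac{\varepsilon_0}{\langle v\rangle}. \tag{2}$$

*(a) We have $\nabla Z_J(x^*;\varepsilon)=0$. The spectrum of $\nabla^2Z_J(x^*;\varepsilon)$ consists of the $d$ eigenvalues of the reduced Hessian, which lie in $[0,C_0\langle v\rangle]$, and of $n-d$ eigenvalues not smaller than $1$.*

*(b) The ball $B(x^*,1/C_0)$ lies in $U_J$, and $\|D^3Z_J\|\le C_0\langle v\rangle$ on it.*

*Proof.* Each set $\mathcal F_J:=\{x\in\mathcal F: c_J(x)=0\}$ is a compact subset of $U_J$. Choose $r>0$ such that, for all $J\in\mathcal J$, the closed $r$-neighborhood of $\mathcal F_J$ lies in $U_J$. On these neighborhoods the least singular value of $\nabla c_J$ is bounded away from zero. Hence $u_J$ and its first three derivatives are bounded there by a constant times $\langle v\rangle$. Since $u_J(x^*)=u^*$, the matrix $W:=W_J(x^*,u^*)$ obeys a bound of the same form.

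Write $c=c_J$ and $\mathcal L(x)=f(x)-v'x+{u^*}'c(x)$. Then

$$u_J-u^*=-(\nabla c'\nabla c)^{-1}\nabla c'\nabla\mathcal L,\qquad Z_J=\mathcal L+(u_J-u^*)'c+\|c\|^2/\varepsilon .$$

Both $\nabla\mathcal L$ and $c$ vanish at $x^*$. Therefore $\nabla Z_J(x^*;\varepsilon)=0$, and the Jacobian of $u_J$ at $x^*$ is $-(\nabla c'\nabla c)^{-1}\nabla c'W$. Let $P$ be the orthogonal projector onto the null space of $\nabla c(x^*)'$, and let $P^\perp=I-P$. We obtain

$$\nabla^2Z_J(x^*;\varepsilon)=W-P^\perp W-WP^\perp+\tfrac2\varepsilon\nabla c\nabla c'
=PWP+\Big(\tfrac2\varepsilon\nabla c\nabla c'-P^\perp WP^\perp\Big).$$

The last two terms act on the ranges of $P$ and $P^\perp$, respectively. If $\varepsilon_0$ is small enough, the upper bound in (2) makes the second term at least the identity on the range of $P^\perp$. This proves (a). Part (b) follows from the lower bound in (2), by taking $C_0\ge 1/r$ large enough. □

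## 3. The Volume of a Region of Attraction

The initial point is a poor coordinate for the convergent orbits, because the components that decay quickly displace those that decay slowly before they disappear. We shall instead describe an orbit by reading *each coordinate at its own time*, namely when it begins to contract. The fixed point equation that results is of Lyapunov–Perron type [15]. The essential fact is that the passage from the initial point to the new coordinates has Jacobian at most $(15/8)^n$, however many time scales are present.

Fix an integer $T\ge0$, positive numbers $M_k,w_k$ for $0\le k\le T$, and matrices $Q_k=\operatorname{diag}(\beta_{k1},\dots,\beta_{kn})$ for $0\le k<T$. Fix also *reading times* $t_1,\dots,t_n\in\{0,\dots,T\}$ such that $\beta_{ki}\ne0$ whenever $k<t_i$. For a sequence $Y=(y_0,\dots,y_T)$ of vectors or matrices, put

$$\|Y\|_*:=\max\Big\{\sum_{k=0}^T M_k\|y_k\|,\ \max_{0\le k\le T}w_k\|y_k\|\Big\}.$$

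Clearly

$$\sum_k M_kw_k\|y_k\|^2\le\|Y\|_*^2. \tag{3}$$

Let $\Pi_k:=Q_{k-1}\cdots Q_0$, with $\Pi_0=I$. For a sequence of vectors define $\Lambda Y\in\mathbb R^n$ by $(\Lambda Y)_i:=(y_{t_i})_i/(\Pi_{t_i})_{ii}$. For $0\le k\le T$ and $0\le s<T$, let $G(k,s)$ be the diagonal matrix with entries

$$G_i(k,s):=\begin{cases}\prod_{j=s+1}^{k-1}\beta_{ji}&\text{if } t_i\le s<k,\\[2pt] -\prod_{j=k}^{s}\beta_{ji}^{-1}&\text{if } k\le s<t_i,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Solving for the $i$-th coordinate forwards and backwards from time $t_i$, we see that the system

$$\Lambda Y=\xi,\qquad y_{k+1}=Q_ky_k+z_k\quad(0\le k<T)$$

has the unique solution

$$y_k=\Pi_k\xi+\sum_{s<T}G(k,s)z_s. \tag{4}$$

PROPOSITION 2. *Let $\kappa>0$ and assume that, for every $s<T$:*

*(i) $\|G(\cdot,s)\|_*\le\kappa w_s$;*

*(ii) $\Phi_s$ is a $C^1$ map from a neighborhood of $B(0,1/(2\kappa w_s))$ into $\mathbb R^n$, with $\Phi_s(0)=0$ and $\|D\Phi_s(x)-Q_s\|\le M_s\|x\|$ on that ball.*

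*Let $S$ be the set of the points $x_0$ whose orbit $X=(x_0,\dots,x_T)$, given by $x_{k+1}=\Phi_k(x_k)$, is defined and satisfies $\|X\|_*\le1/(2\kappa)$. Let $K_*:=\{\xi:\|(\Pi_k\xi)_k\|_*\le1\}$. Then $S$ is compact and*

$$\operatorname{vol}S\ge(5\kappa)^{-n}\operatorname{vol}K_* .$$

*Proof.* Put $b=1/(2\kappa)$ and $R_s(x)=\Phi_s(x)-Q_sx$. By (ii), $\|R_s(x)\|\le M_s\|x\|^2/2$ on the corresponding ball. The set $S$ is closed and bounded, and the map $\Gamma(x_0):=\Lambda X$ is $C^1$ on a neighborhood of $S$.

First we show that

$$\Gamma(S)\supseteq\tfrac34\,bK_*. \tag{5}$$

Let $\xi\in\frac34bK_*$. On the ball $\|X\|_*\le b$ of the space of sequences, consider the continuous map

$$X\mapsto\Big(\Pi_k\xi+\sum_{s<T}G(k,s)R_s(x_s)\Big)_{0\le k\le T}.$$

By (i) and (3), the image of $X$ has norm at most

$$\tfrac34b+\tfrac\kappa2\sum_sw_sM_s\|x_s\|^2\le\tfrac34b+\tfrac\kappa2b^2=b.$$

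Brouwer's theorem gives a fixed point. By (4) it is an orbit with $\Lambda X=\xi$, and (5) follows.

Next we compute the Jacobian of $\Gamma$ at a point $x_0\in S$. Put $E_s=DR_s(x_s)$, so that $\|E_s\|\le M_s\|x_s\|$. Define two linear maps of $\mathbb R^{n(T+1)}$ by

$$A_EY=\big(y_0,\ (y_{s+1}-(Q_s+E_s)y_s)_{s<T}\big),\qquad B_EY=\big(\Lambda Y,\ (y_{s+1}-(Q_s+E_s)y_s)_{s<T}\big).$$

The map $A_E$ is triangular with unit diagonal. By the chain rule, $B_EA_E^{-1}$ is block triangular with diagonal blocks $D\Gamma(x_0)$ and $I$. Hence $\det B_E=\det D\Gamma(x_0)$. The same argument with all $E_s=0$ gives $\det B_0=1$, because $\Lambda((\Pi_ky)_k)=y$.

By (4), $B_0^{-1}B_E=I-\Omega$, where $\Omega$ has blocks $\Omega_{ks}=G(k,s)E_s$ for $s<T$ and $\Omega_{kT}=0$. Therefore

$$\det D\Gamma(x_0)=\det(I-\Omega). \tag{6}$$

It remains to bound this determinant. Assumption (i) gives $\|G(s,s)\|\le\kappa$, so that

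$$|\operatorname{tr}\Omega|\le n\kappa\sum_sM_s\|x_s\|\le n/2 .$$

The matrix $\tilde\Omega$ with blocks $(M_kw_k)^{1/2}\,\Omega_{ks}\,(M_sw_s)^{-1/2}$ is similar to $\Omega$. Using (i), and (3) twice, we bound its Frobenius norm:

$$\|\tilde\Omega\|_{\mathrm F}^2\le n\sum_{s<T}\frac{M_s\|x_s\|^2}{w_s}\sum_kM_kw_k\|G(k,s)\|^2\le n\kappa^2\sum_{s<T}M_sw_s\|x_s\|^2\le\frac n4 .$$

Now apply $t\le e^{t-1}$ to the eigenvalues of $(I-\tilde\Omega)'(I-\tilde\Omega)$. This gives Carleman's determinant inequality (see [16]),

$$\det(I-\Omega)^2\le\exp\big(-2\operatorname{tr}\Omega+\|\tilde\Omega\|_{\mathrm F}^2\big)\le e^{5n/4}.$$

Since $e^{5/8}<15/8$, (6) yields $|\det D\Gamma|\le(15/8)^n$ on $S$. By (5) and Theorem A of the Appendix,

$$\Big(\frac3{8\kappa}\Big)^n\operatorname{vol}K_*\le\int_S|\det D\Gamma|\le\Big(\frac{15}8\Big)^n\operatorname{vol}S. \qquad\square$$

We can now prove the main result, which concerns the gradient method

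$$x_{k+1}=x_k-\tau\nabla F(x_k). \tag{7}$$

THEOREM 1. *Let $H$ be a symmetric positive definite $n\times n$ matrix, let $M>0$ and $0<\tau\le1/\|H\|$, and put*

$$K:=\Big\{\xi\in\mathbb R^n:\ \tau M\sum_{k=0}^\infty\|(I-\tau H)^k\xi\|\le1\Big\}.$$

*(a) Let $F$ be $C^2$ on a neighborhood of $B(x^*,\|H\|/(6M))$. Assume that $\nabla F(x^*)=0$ and that $\|\nabla^2F(x)-H\|\le M\|x-x^*\|$ on this ball. Then there is a compact set $S$ of starting points from which the iterates (7) stay in the ball and converge to $x^*$, and*

$$\operatorname{vol}S\ \ge\ 30^{-n}\operatorname{vol}K\ \ge\ \frac{\det H}{n!\,(15M)^n}. \tag{8}$$

*(b) The function $F(x)=\frac12x'Hx-\frac M6\|x\|^3$ has an $M$-Lipschitz Hessian, and every starting point from which (7) converges to $0$ belongs to $4K$.*

*Proof.* We may take $x^*=0$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $Q=I-\tau H$, $\theta_i=\tau\lambda_i\in(0,1]$ and $\theta=\max_i\theta_i$.

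(a) Let $\ell_k=k+1+1/\theta$, so that $\ell_k\ge2$. Let $t_i$ be the least $k\ge0$ with $\theta_i\ell_k\ge1$. We apply Proposition 2 with

$$T=\max_it_i,\qquad \Phi_k(x)=x-\tau\nabla F(x),\qquad Q_k=Q,\qquad M_k=\tau M,\qquad w_k=\tfrac12\tau M\ell_k,\qquad\kappa=6.$$

Fix $s$ and put $\gamma=1-1/\ell_s\ge\frac12$. If $s\ge t_i$, then $0\le1-\theta_i\le\gamma$. If $s<t_i$, then $1-\theta_i>\gamma$. In both cases $|G_i(k,s)|\le\gamma^{k-1-s}$ for every $k$. Since $\ell_s-1\ge s+1$, we have

$$\gamma^{-1-s}=\Big(1+\frac1{\ell_s-1}\Big)^{s+1}\le e,$$

and hence $\|G(k,s)\|\le e\gamma^k$. It follows that

$$\sum_k\|G(k,s)\|\le e\ell_s,\qquad \ell_k\|G(k,s)\|\le e\,(\ell_s+k)\,e^{-k/\ell_s}\le e\ell_s .$$

As $2e<6$, assumption (i) of Proposition 2 holds. Assumption (ii) holds because $1/(2\kappa w_k)=1/(6\tau M\ell_k)\le\|H\|/(6M)$.

We have $\|Q^j\xi\|\ge\|Q^k\xi\|$ for $j<k$, and $\|Q^j\xi\|\ge(1-\theta)^{j-k}\|Q^k\xi\|$ for $j\ge k$. Consequently

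$$\sum_{j\ge0}\|Q^j\xi\|\ge(k+1/\theta)\|Q^k\xi\|\ge\tfrac12\ell_k\|Q^k\xi\| .$$

Thus $K\subseteq K_*$, and Proposition 2 gives the first inequality in (8). By the triangle inequality, $K$ contains the set $\{\xi: M\sum_i|\xi_i|/\lambda_i\le1\}$, whose volume is $(2/M)^n\det H/n!$. This gives the second inequality.

Finally, an orbit starting in $S$ satisfies $\|x_T\|\le1/(6\tau M\ell_T)\le\lambda_{\min}/(6M)$. On the ball of this last radius,

$$\|x-\tau\nabla F(x)\|\le\big(1-\tau\lambda_{\min}+\tfrac12\tau M\|x\|\big)\|x\|\le\big(1-\tfrac{11}{12}\tau\lambda_{\min}\big)\|x\|,$$

so the orbit remains there and converges to $0$.

(b) At $x\neq0$, the third derivative of $\|x\|^3/6$ along a unit vector $z$ equals $(3t-t^3)/2$, where $t=z'x/\|x\|$. Its absolute value is at most $1$. The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal, so $\nabla^2F$ is $M$-Lipschitz.

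The iteration reads $x_{k+1}=(Q+a_kI)x_k$, with $a_k=\tau M\|x_k\|/2$. If some $a_k\ge1$, then $\|x_j\|$ is nondecreasing for $j\ge k$. Along an orbit converging to $0$ we therefore have $a_k<1$ for all $k$.

Put $r_k=\prod_{j<k}(1+a_j)$. Since $\beta+a\ge\beta(1+a)$ for $\beta\in[0,1]$ and $a\ge0$, we have $\|x_k\|\ge r_k\|Q^kx_0\|$. Hence

$$\frac1{r_k}-\frac1{r_{k+1}}=\frac{a_k}{r_k(1+a_k)}\ge\frac{\tau M}4\|Q^kx_0\| .$$

Summing over $k$ gives $x_0\in4K$. □

The factor $n!$ in (8) is needed. If the ratios $\theta_{i+1}/\theta_i$ are small enough, there are disjoint sets of integers $N_i$ with $\sum_{k\in N_i}\theta_i(1-\theta_i)^k\ge\frac12$. Then $K\subseteq\{\xi: M\sum_i|\xi_i|/\lambda_i\le2\}$, and the region of attraction in part (b) has volume at most $(16/M)^n\det H/n!$.

Part (a) cannot be replaced by an inclusion. Take $\tau=1$, $0<\lambda\le1$ and

$$F(x,y)=\tfrac12x^2+\tfrac\lambda2y^2-\tfrac16y^3-x^2y .$$

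Here $M$ does not depend on $\lambda$, and $(1/M,0)\in K$. If we start from $(x,0)$ with $x^2>2\lambda$, then $y_1>2\lambda$ and $y_k$ increases from then on. So no fixed multiple of $K$ is attracted to the origin for all small $\lambda$.

The gradient method is slow when $H$ is ill conditioned. We therefore consider also a Newton method with a geometrically decreasing shift, of the kind used in Levenberg–Marquardt and pseudo-transient continuation methods (see [17]):

$$x_{k+1}=x_k-\big(\nabla^2F(x_k)+2^{-k}I\big)^{-1}\nabla F(x_k). \tag{9}$$

THEOREM 2. *Let $F$ be $C^3$ on a neighborhood of $B(x^*,1/(170M))$, with $\|D^3F\|\le M$ on this ball. Assume that $\nabla F(x^*)=0$ and that $H=\nabla^2F(x^*)$ has eigenvalues $\lambda_1,\dots,\lambda_n\ge0$. For $T\in\{0,1,\dots,\infty\}$, let $S_T$ be the set of the starting points for which the iterates (9) are defined and satisfy*

$$\|x_k-x^*\|\le\frac{2^{-k}}{170M}\qquad\text{for all integers } 0\le k\le T .$$

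*Then*

$$\operatorname{vol}S_T\ \ge\ \frac1{n!\,(2125M)^n}\prod_{i=1}^n\min\big\{1,\max\{\lambda_i,2^{-T}\}\big\}.$$

*Proof.* We may take $x^*=0$ and $H$ diagonal. Fix $k$ and put $\mu=2^{-k}$ and $A(x)=\nabla^2F(x)+\mu I$. For $\|x\|\le\mu/(170M)$ we have $A(x)\succeq\frac\mu2I$. So the map $\Phi_k$ defined by (9) is $C^1$ near this ball, and

$$\|A(x)^{-1}\|\le2/\mu,\qquad\|I-\mu A(x)^{-1}\|\le1 .$$

The sets $S_T$ with $T$ finite are therefore compact. They decrease to $S_\infty$, so it suffices to treat finite $T$.

Let $z=A(x)^{-1}\nabla F(x)$. Since $\|\nabla F(x)-\nabla^2F(x)x\|\le M\|x\|^2/2$, we get

$$\|z\|\le\|(I-\mu A(x)^{-1})x\|+M\|x\|^2/\mu\le\tfrac32\|x\| .$$

Differentiation gives $D\Phi_k(x)=\mu A(x)^{-1}+A(x)^{-1}D^3F(x)[z]$. Put $Q_k=\mu A(0)^{-1}$, so that $\beta_{ki}=1/(1+2^k\lambda_i)$. Then $\mu A(x)^{-1}-Q_k=A(x)^{-1}(H-\nabla^2F(x))Q_k$, and hence

$$\|D\Phi_k(x)-Q_k\|\le\frac{2M\|x\|}\mu+\frac{3M\|x\|}\mu=5M2^k\|x\| .$$

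We apply Proposition 2 with $M_k=w_k=5M2^k$ and $\kappa=17$. We have just verified its assumption (ii). Let $t_i$ be the least $k\in\{0,\dots,T\}$ with $2^k\lambda_i\ge1$, or $t_i=T$ if there is none.

If $t_i\le s<k$, then $\beta_{ji}\le\frac13$ for $j>s$, so $|G_i(k,s)|\le3^{s+1-k}$. If $k\le s<t_i$, then $|G_i(k,s)|\le\prod_{j\le s}(1+2^{j-s})\le2e$. Therefore

$$\sum_k2^{k-s}\|G(k,s)\|\le4e+\sum_{l\ge1}2^l3^{1-l}=4e+6<17,$$

which is assumption (i). It follows that $\operatorname{vol}S_T\ge85^{-n}\operatorname{vol}K_*$.

Let $e_i$ be the $i$-th unit vector. We have $\|\Pi_ke_i\|\le1$ for $k\le t_i$, and $\|\Pi_ke_i\|\le\frac12\,3^{t_i+1-k}$ for $t_i<k\le T$. Thus $\sum_k2^k\|\Pi_ke_i\|\le5\cdot2^{t_i}$, and the convex set $K_*$ contains the points $\pm2^{-t_i}e_i/(25M)$. Hence

$$\operatorname{vol}K_*\ge\frac{1}{n!\,(25M)^n}\prod_i2^{1-t_i}.$$

By the choice of $t_i$ we have $2^{1-t_i}\ge\min\{1,\max\{\lambda_i,2^{-T}\}\}$, and the result follows. □

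## 4. Multistart for Unconstrained Problems

We treat the unconstrained case first, since here the constants are explicit.

ASSUMPTION U. *The function $F$ is $C^2$ on $\mathbb R^n$. On $B(0,2R)$ its Hessian is $M$-Lipschitz and has norm at most $L$, where $0<L\le6MR$.*

The last inequality can always be arranged by increasing $M$. Let $F_v(x)=F(x)-v'x$. A *run* draws a point uniformly from $B(0,2R)$ and applies (7) to $F_v$ with a fixed $\tau\in(0,1/L]$. It is abandoned if it leaves $B(0,2R)$. The starting points are independent of each other and of $v$.

Let $N$ be the number of runs made until every local minimum point of $F_v$ in $B(0,R)$ has been the limit of some run. Probabilities and expectations refer jointly to $v$ and to the starting points.

THEOREM 3. *Suppose that Assumption U holds and that $v$ has a density bounded by $\bar\rho$. Then*

$$\mathbb EN\le\bar\rho\,(60\pi MR^2)^n .$$

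*In particular, if $v\sim\mathcal N(0,\sigma^2I)$, then $\mathbb EN\le(76MR^2/\sigma)^n$.*

*Proof.* Let $X_+$ be the set of the points of $B(0,R)$ at which $\nabla^2F$ is positive definite. By Theorem A, almost every $v$ is a regular value of $\nabla F$. For such $v$, the local minimum points of $F_v$ in $B(0,R)$ are the points $x\in X_+$ with $\nabla F(x)=v$.

The ball of Theorem 1(a) about such a point lies in $B(0,2R)$. So a run converges to $x$ with probability

$$p(x)\ge\frac{\det\nabla^2F(x)}{n!\,(15M)^n\,\omega_n(2R)^n},$$

where $\omega_n$ is the volume of the unit ball. Given $v$, the waiting time for $x$ has mean $1/p(x)$, and $N$ is at most the sum of the waiting times. By Theorem A,

$$\int_{\mathbb R^n}\ \sum_{x\in X_+,\ \nabla F(x)=v}\frac{1}{\det\nabla^2F(x)}\,dv=\operatorname{vol}X_+\le\omega_nR^n .$$

Hence $\mathbb EN\le\bar\rho\,n!\,\omega_n^2(30MR^2)^n$. The duplication formula for the Gamma function gives $n!\,\omega_n^2\le(2\pi)^n$. In the Gaussian case $\bar\rho=(2\pi\sigma^2)^{-n/2}$, and $30\sqrt{2\pi}<76$. □

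The change of variables in this proof is the one behind the Kac–Rice formula. With the classical ball in place of Theorem 1, it would lead to the integral of $\det\nabla^2F/\lambda_{\min}^n$ over $X_+$. For $n\ge2$ this integral diverges as soon as $\lambda_{\min}$ crosses zero transversally, as a simple eigenvalue, inside the ball.

By Markov's inequality, Theorem 3 gives $\mathbb P(N>t)\le(76MR^2/\sigma)^n/t$ in the Gaussian case. The next proposition shows that the dependence on both $\sigma$ and $t$ is exact, and that Hölder continuity of the Hessian would not suffice. Both statements hold even if only a global minimum point is wanted.

PROPOSITION 3. *Let $n\ge1$, $R=1$ and $v\sim\mathcal N(0,\sigma^2I)$.*

*(a) There is $c_n>0$ with the following property. For every $\sigma\in(0,1]$ and every integer $t\ge1$ there is $F$ satisfying Assumption U with $L=1$ and $M=10$ such that, for every $\tau\in(0,1]$,*

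$$\mathbb P(N>t)\ge c_n\min\{1,\sigma^{-n}/t\}.$$

*(b) For every $\alpha\in(0,1)$ there is a $C^2$ function $F$, whose Hessian is $\alpha$-Hölder and bounded by some $L$ on $B(0,2)$, such that $\mathbb EN=\infty$ for all $\sigma>0$ and all $\tau\in(0,1/L]$.*

*Proof.* Both functions will be separable. Each coordinate then evolves by a nondecreasing map, and so cannot cross a stationary point of its own summand.

(a) Let $\delta=c\min\{\sigma,t^{-1/n}\}$, where $c\in(0,1/11]$ is small and depends only on $n$. Put

$$F(x)=\sum_{i=1}^n\Big(\frac\delta2x_i^2-10\delta^3\cos\frac{x_i}\delta\Big).$$

Assumption U holds with the stated constants. In the variable $y=x_i/\delta$, and with $\bar y=v_i/\delta^2$, the $i$-th summand of $F_v$ equals $\delta^3[\frac12(y-\bar y)^2-10\cos y]$ up to an additive constant. Comparison with the multiple of $2\pi$ nearest to $\bar y$ shows that its global minimum points satisfy $|y-\bar y|\le\pi$.

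Since $3\pi<10$, the derivative $y-\bar y+10\sin y$ changes sign in $[\bar y-3\pi,\bar y-\pi)$ and in $(\bar y+\pi,\bar y+3\pi]$. A run can therefore converge to a global minimum point only if it starts in a certain cube of side $6\pi\delta$. For small $c$ this has probability at most $1/(2t)$. So, given $v$, the first $t$ runs all fail with probability at least $\frac12$.

If $\|v\|\le\delta/2$, the global minimum points have norm at most $\frac12+\pi\delta\sqrt n$, which is at most $1$ for small $c$. Since $\delta\le\sigma$, the event $\|v\|\le\delta/2$ has probability at least $c'(\delta/\sigma)^n$, where $c'>0$ depends only on $n$. This proves (a).

(b) Choose an integer $a\ge2$ with $(a-1)/(a+1)\ge\alpha$. Put

$$\psi(y)=|y|^{a+2},\qquad\chi(y)=|y|^{3a+1}\big(1-\cos|y|^{-a}\big),\qquad\chi(0)=0,$$

and let $F(x)=\psi(x_1)+\chi(x_1)+\frac12\sum_{i\ge2}x_i^2$.

For $0<|y|\le2$ we have $|\chi''(y)|\le C|y|^{a-1}$ and $|\chi'''(y)|\le Cy^{-2}$. Use the first bound for increments larger than $|y|^{a+1}$, and the second for smaller increments. This shows that $\chi''$ is Hölder continuous on $[-2,2]$ with exponent $(a-1)/(a+1)$.

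The nonnegative function $\chi$ vanishes at the points $y_j=(2\pi j)^{-1/a}$. The gap $\Delta_j=y_j-y_{j+1}$ is of exact order $y_j^{a+1}$. The intervals $V_j=(\psi'(y_{j+1}),\psi'(y_j))$ are disjoint, and their lengths are of exact order $y_j^a\Delta_j$.

Let $v_1\in V_j$. By the strict convexity of $\psi$, the global minimum points of $\psi(y)+\chi(y)-v_1y$ lie in $[y_{j+1},y_j]$. On $[y_{j+2},y_{j-1}]$ the derivative of this function is

$$-a\,y^{2a}\sin(y^{-a})+O(y_j^{2a+1}).$$

For large $j$ it therefore vanishes both in $(y_{j+2},y_{j+1})$ and in $(y_j,y_{j-1})$. So a run converges to a global minimum point with probability $O(\Delta_j)$.

If moreover $\sum_{i\ge2}v_i^2\le\frac14$, the global minimum points lie in $B(0,1)$ for large $j$. Thus, for some $c>0$ and some $j_0$,

$$\mathbb EN\ge c\sum_{j\ge j_0}\frac{y_j^a\Delta_j}{\Delta_j}=c\sum_{j\ge j_0}\frac1{2\pi j}=\infty. \qquad\square$$

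## 5. A Multistart Algorithm for Constrained Problems

We return to $(\mathrm P_v)$, under Assumptions A1 and A2. Two new difficulties arise. The first, stressed in [1], is that the threshold value of the penalty parameter is unknown.

The second comes from small multipliers. Consider the minimization of $-\frac12x^2-vx$ on $[0,1]$. For $-1<v<0$ the origin is a local minimum point, but the projected gradient method reaches it only from $[0,|v|)$. With uniform feasible starting points and Gaussian $v$, the expected number of runs needed to find all the local minimum points is therefore infinite.

We overcome both difficulties by drawing the penalty parameter and the active set at random, together with the starting point.

ALGORITHM MS.

*Data:* an integer $T\ge1$.

*Step 1:* Draw $J\in\mathcal J$, $\varepsilon\in(0,1)$ and $x_0\in\mathcal A$ uniformly, independently of each other and of the past. Set $k=0$.

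*Step 2:* If $x_k\notin U_J$, go to Step 1. If $k=T$, record $x_T$ and go to Step 1.

*Step 3:* If $\nabla^2Z_J(x_k;\varepsilon)+2^{-k}I$ is singular, go to Step 1. Otherwise set

$$x_{k+1}=x_k-\big(\nabla^2Z_J(x_k;\varepsilon)+2^{-k}I\big)^{-1}\nabla Z_J(x_k;\varepsilon),$$

increase $k$ by one and go to Step 2.

Each execution of Step 1 begins a *run*. We say that a run *finds* $x^*$ if it records a point within distance $2^{-T}$ of $x^*$. The following quantitative counterpart of [1, Proposition 8] holds for every fixed $v$, including $v=0$. It requires neither strict complementarity nor second order sufficiency.

PROPOSITION 4. *There is a constant $c_1>0$ with the following property. Let $v\in\mathbb R^n$, let $x^*$ be a local minimum point of $(\mathrm P_v)$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the reduced Hessian at $x^*$. Then each run finds $x^*$ with probability*

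$$p(x^*)\ge c_1\langle v\rangle^{-n-1}\prod_{i=1}^d\min\big\{1,\max\{\lambda_i,2^{-T}\}\big\}.$$

*Proof.* With probability $\varepsilon_0/(2\langle v\rangle|\mathcal J|)$, Step 1 draws $J=I_0(x^*)$ and a value of $\varepsilon$ satisfying (2). In this case, by Proposition 1, Theorem 2 applies to $Z_J(\cdot;\varepsilon)$ with $M=C_0\langle v\rangle$. The $n-d$ eigenvalues that do not come from the reduced Hessian contribute factors equal to $1$.

If $x_0\in S_T$, the iterates stay in $B(x^*,1/C_0)\subseteq U_J$ and the run finds $x^*$. The event $x_0\in S_T$ has conditional probability $\operatorname{vol}S_T/\operatorname{vol}\mathcal A$, and the bound follows. □

THEOREM 4. *Suppose that Assumptions A1 and A2 hold and that $v\sim\mathcal N(0,\sigma^2I)$, with $0<\sigma\le1$, is independent of the draws of Algorithm MS. Let $N$ be the number of runs made until every local minimum point of $(\mathrm P_v)$ has been found. Then*

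$$\mathbb EN\le C\sigma^{-(n-q)},$$

*where $C$ depends only on $n,g,h,\mathcal A$ and on a bound for the first four derivatives of $f$ on $\mathcal A$. In particular, for $\eta\in(0,1)$ and $T=\lceil\log_2(1/\eta)\rceil$, all the local minimum points are approximated within $\eta$ after an expected number of iterations not exceeding $C\sigma^{-(n-q)}\lceil\log_2(1/\eta)\rceil$.*

*Proof.* Fix $J\in\mathcal J$ and put $d=n-q-|J|$. The set $\Sigma_J=\{x\in\mathcal F: I_0(x)=J\}$ is open in the $d$-dimensional manifold $\{x\in U_J: c_J(x)=0\}$. It lies in the compact subset $\mathcal F_J$ of this manifold, so its $d$-dimensional measure is finite (for $d=0$ it is a finite set). On the $n$-dimensional manifold $\Sigma_J\times\mathbb R^{n-d}$ define

$$\Psi_J(x,u)=\nabla f(x)+\nabla c_J(x)u .$$

Its differential is $(z,w)\mapsto W_J(x,u)z+\nabla c_J(x)w$, where $z$ is tangent to $\Sigma_J$. The second term is normal to $\Sigma_J$. The differential is thus block triangular, and

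$$\operatorname{Jac}\Psi_J(x,u)=|\det H_J(x,u)|\,\det\big(\nabla c_J(x)'\nabla c_J(x)\big)^{1/2}. \tag{10}$$

By Theorem A, almost every $v$ is a regular value of all the maps $\Psi_J$. Fix such a $v$. By (1), a local minimum point $x^*\in\Sigma_J$ gives a point $(x^*,u^*)$ of the countable set $\Psi_J^{-1}(v)$. By (10) its reduced Hessian is nonsingular, and hence positive definite.

By Proposition 1(a), $\min\{1,\lambda_i\}\ge\lambda_i/(C_0\langle v\rangle)$. Proposition 4 therefore gives

$$p(x^*)\ge c_1C_0^{-n}\langle v\rangle^{-2n-1}\det H_J(x^*,u^*).$$

Let $O_J$ be the set of the pairs $(x,u)\in\Sigma_J\times\mathbb R^{n-d}$ at which $H_J$ is positive definite. Let $\rho$ be the density of $v$, and put $\varphi(v)=\langle v\rangle^{2n+1}\rho(v)$. We bound $N$ by the sum of the waiting times and then use Theorem A together with (10):

$$\begin{aligned}
\mathbb EN&\le\frac{C_0^n}{c_1}\sum_{J\in\mathcal J}\int_{\mathbb R^n}\ \sum_{(x,u)\in O_J\cap\Psi_J^{-1}(v)}\frac{\varphi(v)}{\det H_J(x,u)}\,dv\\
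&\le\frac{C_0^n}{c_1}\sum_{J\in\mathcal J}\int_{\Sigma_J}\int_{\mathbb R^{n-d}}\varphi\big(\Psi_J(x,u)\big)\det\big(\nabla c_J(x)'\nabla c_J(x)\big)^{1/2}\,du\,dx .
\end{aligned}$$

For fixed $x$, the inner integral is the integral of $\varphi$ over an affine subspace of dimension $n-d$. Since $\sigma\le1$,

$$\varphi(v)\le(1+\|v\|/\sigma)^{2n+1}\rho(v)\le C_n\,\sigma^{-n}e^{-\|v\|^2/(4\sigma^2)},$$

where $C_n$ depends only on $n$. The inner integral is therefore at most $C_n(4\pi)^{(n-d)/2}\sigma^{-d}$. As $d\le n-q$ and each $\Sigma_J$ has finite measure, the bound on $\mathbb EN$ follows. Each run makes at most $T$ iterations, which gives the last assertion. □

The constant does not depend on $T$. If $S_\infty$ is used in the proof of Proposition 4, the same argument bounds the expected number of untruncated runs needed for every local minimum point to be the limit of some run.

Theorem 4 also yields a stopping rule that requires no prior distribution on the number of local minimum points or on their regions of attraction.

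COROLLARY 1. *Under the assumptions of Theorem 4, let $\delta\in(0,1)$, and let $\ell$ be a common Lipschitz constant of $f$, the $g_i$ and the $h_j$ on the convex hull of $\mathcal A$. Stop Algorithm MS after $\lceil C\sigma^{-(n-q)}/\delta\rceil$ runs. Among the recorded points that violate no constraint by more than $\ell\,2^{-T}$, select one with the least objective value. Then, with probability at least $1-\delta$ with respect to $v$ and the draws, such a point exists and its objective value exceeds the global minimum value of $(\mathrm P_v)$ by at most $(\ell+\|v\|)\,2^{-T}$.*

*Proof.* By Markov's inequality, with probability at least $1-\delta$ some recorded point lies within $2^{-T}$ of a global minimum point. This point passes the feasibility test and satisfies the stated bound. The selected point has no larger objective value. □

We end with the limits of these results. The bounds of Theorems 3 and 4 concern the perturbed problem and grow at least exponentially with the dimension. The constant of Theorem 4 contains the number $|\mathcal J|$ of candidate active sets. Algorithm MS does not use this constant, but the stopping rule needs an upper bound for it. The lower bounds of Proposition 3 concern multistart with the gradient method. We do not claim that Algorithm MS is optimal, and methods that choose their points adaptively may do better.

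## Appendix

We state the area formula in the form used above; see [18, Section 3.2].

THEOREM A. *Let $\Sigma$ be an $n$-dimensional $C^1$ submanifold of a Euclidean space and let $\Psi:\Sigma\to\mathbb R^n$ be $C^1$. Let $\operatorname{Jac}\Psi$ be the absolute value of the determinant of its differential in orthonormal bases. Then, for every Borel function $\phi\ge0$ on $\Sigma$,*

$$\int_\Sigma\phi\,\operatorname{Jac}\Psi=\int_{\mathbb R^n}\ \sum_{y\in\Psi^{-1}(v)}\phi(y)\,dv .$$

*In particular, $\operatorname{vol}\Psi(S)\le\int_S\operatorname{Jac}\Psi$ for every compact $S\subseteq\Sigma$, and the image of the set where $\operatorname{Jac}\Psi=0$ has measure zero.*
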